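# Fully Polarized Quaternion Matrix Factorization without Pure Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Light is fully polarized when its Stokes vector lies on the boundary of the Stokes cone. In this paper, we ask whether this property of the sources can replace the pure pixels required by separable quaternion matrix factorization. Suppose that $r$ fully polarized sources are observed in $m$ bands and $n$ pixels, and let $\nu=\min(n,r)$. We prove that almost every such factorization is unique if and only if
$$r(3m+\nu-1)<4m\nu\qquad\text{or}\qquad(m,\nu,r)=(1,2,2).$$
In particular, there can be more sources than pixels: with enough bands, $n$ pixels determine any number of sources below $4n/3$, and no more. For $r\le\min(m,n)$, we show that linear algebra on polynomials of degree $\lceil r^2/m\rceil+1$ computes the factors. This takes polynomial time when $m\ge\varepsilon r^2$, for any fixed $\varepsilon>0$.

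## 1 Introduction

A spectro-polarimetric image records four Stokes parameters for each band and each pixel. These parameters can be stored as one quaternion, so the image becomes a quaternion matrix $\breve M$. Under linear mixing $\breve M=\breve WH$, where the columns of $\breve W$ are the sources and $H\ge0$ contains their activations.

Flamant, Miron and Brie [1] introduced this model as quaternion nonnegative matrix factorization (QNMF). Its solution is usually not unique, and their sufficient condition for two sources uses a pure pixel for each source. Pan and Ng [2] assumed pure pixels for all sources. They proved that the sources of the resulting separable factorization (SQMF) are unique, and computed them by the quaternion successive projection algorithm (QSPA).

The unmixing simulations in [2] have a feature that the theory there does not use: every source is fully polarized in every band. Mixing different polarization states lowers the degree of polarization, so this feature distinguishes sources from mixtures. It leads to the question of this paper. *If the sources are known to be fully polarized, how many of them can be unmixed when every pixel contains every source?*

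Part of the answer follows from general results. When $r\le n$, the data reveal the span of the sources, and the classical trisecant lemma [3] gives uniqueness for $r\le m$; see also [4, 5]. The sources can then be found by linearizing quadratic equations, as in [5, 6], but this needs at least $\binom r2$ bands.

When $r>n$, the span of the sources is no longer visible, and separability is impossible. The problem is then a coupled decomposition, in the sense of [7], of $m$ tensors of size $2\times2\times n$ with a rank-deficient common factor. We know of no uniqueness result for this model in that range. The general bound of Blomenhofer and Casarotti [8] reads $r\le 4mn/N-N$ with $N=3m+n-1$, and is vacuous here. The criterion of Massarenti and Mella [9] requires knowing that sums of $r+1$ terms form a set of the expected dimension.

### 1.1 Contributions and outline of this paper

The paper has three contributions.

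1) We prove uniqueness with more sources than pixels whenever the data outnumber the parameters. Each band supplies $4n$ numbers and costs $3r$ unknowns. We show that uniqueness holds as soon as the total surplus $m(4n-3r)$ exceeds the $r(n-1)$ unknowns in $H$.

2) We prove that uniqueness fails on an open set when the two counts are equal, except for two sources in one band. This completes the classification of all triples $(m,n,r)$.

3) For $r\le\min(m,n)$, we prove that linearization succeeds in degree $\lceil r^2/m\rceil+1$. Thus polynomial time is possible with an arbitrarily small fixed fraction of the $\binom r2$ bands needed in degree two.

Section 2 collects notation and three lemmas. Section 3 defines the model and proves the classification. Section 4 gives the algorithm, Section 5 illustrates the bounds, and Section 6 concludes.

## 2 Preliminaries

Quaternion matrices carry a breve. We identify a quaternion with the vector of its four real components, so $\breve W\in\mathbb H^{m\times r}$ becomes $W\in\mathbb R^{4m\times r}$. The columns of $W$ are $w_k$, and $w_{ik}\in\mathbb R^4$ is the block of $w_k$ in band $i$. The rows of $H$ are $h_k^T$.

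### 2.1 Stokes parameters

On $\mathbb C^4$ we use the bilinear form
$$\langle a,b\rangle=a_0b_0-a_1b_1-a_2b_2-a_3b_3 .$$
The fully polarized Stokes vectors, together with zero, form the set
$$\mathbb H_P=\{a\in\mathbb R^4: a_0\ge0,\ \langle a,a\rangle=0\}.$$
The form is nonnegative on $\mathbb H_P\times\mathbb H_P$, and positive on linearly independent pairs. We also need the complex cone
$$Q=\{a\in\mathbb C^4\setminus\{0\}:\langle a,a\rangle=0\}.$$
It is smooth and irreducible of dimension three, with tangent space $a^\perp$ at $a$. In the *coherency coordinates*
$$v_1=a_0+a_1,\quad v_2=a_2+\sqrt{-1}\,a_3,\quad v_3=a_2-\sqrt{-1}\,a_3,\quad v_4=a_0-a_1,$$
we have $\langle a,a\rangle=v_1v_4-v_2v_3$.

### 2.2 General points and uniform subspaces

A property holds at a *general* point of an irreducible variety if it holds outside a proper closed subvariety. The following fact is classical; see [3, Proposition 2.6].

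**Lemma 1 (Trisecant lemma).** *Let $Y$ be an irreducible complex projective variety that spans its ambient space, and let $r\le\operatorname{codim}Y$. Then $r$ general points of $Y$ are linearly independent, and their span contains no other point of $Y$.*

A subspace $C\subset\mathbb C^r$ of dimension $c$ is *uniform* if its projection onto any $c$ coordinates is bijective. A vector of $C$ with $c$ zero entries is then zero. If $c\ge1$, every set of $c-1$ coordinates is the exact zero set of a vector of $C$. We write $CC'$ for the span of the entrywise products of vectors of $C$ and $C'$.

The next lemma combines the uniform position argument [10] with a known bound from coding theory [11].

**Lemma 2.** *(a) Suppose that the symmetric group on $r$ letters acts on an irreducible variety. Let $C(z)\subset\mathbb C^r$ be a subspace depending rationally and equivariantly on a point $z$ of this variety. Then $C(z)$ is uniform for general $z$.*

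*(b) If $C,C'$ are uniform of dimensions $c,c'\ge1$, then $\dim CC'\ge\min(r,c+c'-1)$.*

*Proof.* (a) Some coordinate projection is bijective on $C(z)$ for general $z$. By equivariance, so is every other projection onto the same number of coordinates.

(b) Let $0\le p<\min(r,c+c'-1)$. Split $\{1,\dots,p\}$ into parts of sizes at most $c-1$ and $c'-1$. Choose vectors in $C$ and $C'$ that vanish on the respective parts and equal one at $p+1$. Their product has its first nonzero entry at $p+1$. These products are linearly independent. ∎

### 2.3 A bound on families of rank-one matrices

Let $\mathcal A$ be a finite-dimensional commutative algebra over $\mathbb C$, and let $V\subset\mathcal A$ be a subspace. For a unit $f\in\mathcal A$, put
$$V_f=\{v\in V:fv\in V\},\qquad E_f=\{e\in\mathcal A:eV_f\subset V+fV\},\qquad j=\dim V_f .$$
Note that $1\in E_f$ and
$$\dim(V+fV)=2\dim V-j. \tag{1}$$
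The following lemma adapts the tangent space calculation behind Martens' theorem on algebraic curves [10].

**Lemma 3.** *Let $v_1,\dots,v_4$ be holomorphic maps from a complex manifold into $V$, whose values are units satisfying $v_1v_4=v_2v_3$. Put $f=v_3/v_1$, and suppose that $j$ is constant. Then $v_1,v_2\in V_f$, and the differential of $(v_1,\dots,v_4)$ has rank at most $\dim E_f+2j$.*

*Proof.* The first claim follows from $v_3=fv_1$ and $v_4=fv_2$.

Since $j$ is constant, each $v\in V_f$ extends to a local holomorphic section of the spaces $V_f$. Differentiating $fv\in V$ gives $\dot fv\in V+fV$. Hence $\dot f\in E_f$.

If $\dot f=0$, then $\dot v_3=f\dot v_1$ and $\dot v_4=f\dot v_2$. In that case $\dot v_1,\dot v_2$ lie in $V_f$ and determine the whole derivative. ∎

## 3 Definition and Properties

**Definition 1.** A *fully polarized factorization* of size $r$ is an equality
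$$\breve M=\breve WH,\qquad \breve W\in\mathbb H_P^{m\times r},\quad H\in\mathbb R_+^{r\times n}.$$
It is *unique* if every fully polarized factorization of $\breve M$ of size $r$ has the same summands $w_kh_k^T$, up to order. Let $\mathcal P_+$ be the manifold of such pairs $(\breve W,H)$ with no zero entry in either matrix. The triple $(m,n,r)$ is *identifiable* if almost every pair in $\mathcal P_+$ gives a unique factorization.

A competing factorization may contain zeros, so factorizations of smaller size are covered.

**Theorem 1.** *Let $\nu=\min(n,r)$. The triple $(m,n,r)$ is identifiable if and only if*
$$r(3m+\nu-1)<4m\nu\qquad\text{or}\qquad(m,\nu,r)=(1,2,2).$$
*The inequality means $r\le m$ when $r\le n$, and $m(4n-3r)>r(n-1)$ when $r>n$.*

**Remark 1.** Full polarization must also be required of the competing factorization. Otherwise, for $H>0$, one could replace $w_1$ by $w_1+\eta w_2$ and $h_2$ by $h_2-\eta h_1$. Theorem 1 also applies when all sources have one known degree of polarization $\phi>0$: divide the imaginary part of the data by $\phi$.

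The proof uses complex parameters. Put
$$\mathcal P=Q^{m\times r}\times(\mathbb C^n\setminus\{0\})^r,\qquad X=\{wh^T:w\in Q^m,\ h\in\mathbb C^n\setminus\{0\}\}.$$
Both varieties are smooth and irreducible, and $\dim X=3m+n-1$. The set $\mathcal P_+$ is open in the real locus of $\mathcal P$, so a proper subvariety of $\mathcal P$ meets it in measure zero.

A pair $(W,H)$ gives a point $x\in X^r$ with $x_k=w_kh_k^T$. Define
$$\Phi(x)=x_1+\dots+x_r,\qquad \mathcal T(x)=\operatorname{im}d\Phi_x=\sum_kT_{x_k}X .$$
Let $\sigma$ be the codimension of $\mathcal T(x)$ in $\mathbb C^{4m\times n}$ for general $x$. Then
$$\sigma\ge\sigma_0:=4mn-r(3m+n-1),$$
with equality exactly when $d\Phi_x$ is injective.

In Sections 3.1 and 3.2 we assume that $n<r$ and $\sigma_0\ge0$. Then $m(4n-3r)\ge r(n-1)$, which forces $0<4n-3r\le n-3$. Consequently
$$4\le n<r<\min(m,4n/3). \tag{2}$$

### 3.1 Stresses

A tuple $\Omega=(\Omega_1,\dots,\Omega_m)$ of complex $4\times n$ matrices defines a linear functional on $\mathbb C^{4m\times n}$ by
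$$wh^T\mapsto\sum_i\langle w_i,\Omega_ih\rangle .$$
We call $\Omega$ a *stress* of $x$ if this functional vanishes on $\mathcal T(x)$. Varying $w_k$ and $h_k$ separately shows that this means
$$\Omega_ih_k\in\mathbb Cw_{ik}\quad\text{for all }i,k,\qquad\quad \sum_i\langle w_{ik},\Omega_id\rangle=0\quad\text{for all }k\text{ and all }d\in\mathbb C^n. \tag{3}$$

The next proposition is the main step. It says that a general stress determines each $h_k$ to first order, up to scale.

**Proposition 1.** *Suppose that $\sigma\ge1$. For a general pair $(W,H)$ and a general stress $\Omega$, all vectors $\Omega_ih_k$ are nonzero, and each space*
$$K_k=\{d\in\mathbb C^n:\langle\Omega_ih_k,\Omega_id\rangle=0\text{ for all }i\}$$
*equals $\mathbb Ch_k$.*

*Proof.* Over the open subset of $\mathcal P$ where $\dim\mathcal T$ is maximal, the triples $(W,H,\Omega)$ form a vector bundle $\mathcal Z$. It is irreducible of dimension $3mr+rn+\sigma$. Permutations of the bands and of the sources act on it.

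The vectors $h_k$ span $\mathbb C^n$, so some $\Omega_ih_k$ is nonzero at a general point. By symmetry, all are nonzero. Symmetry also shows that all $K_k$ have the same dimension $\delta$.

We may therefore write $w_{ik}=t_{ik}\Omega_ih_k$. For fixed $H$ and $\Omega$, the second condition in (3) is a linear system of rank $n-\delta$ in $t_{1k},\dots,t_{mk}$. Hence the tangent vectors to $\mathcal Z$ with $\dot H=0$ and $\dot\Omega=0$ form a space of dimension at most
$$r(m-n+\delta). \tag{4}$$

Put $P=\bigcap_i\ker\Omega_i$. We first prove that $K_k=\mathbb Ch_k\oplus P$, and then that $P=0$.

*Step 1: a large family of stresses.* Adjoin vectors $d_k\in K_k$ for $k=1,\dots,r$. Over a dense open subset of $\mathcal Z$, this gives an irreducible variety $\mathcal Z'$ of dimension $\dim\mathcal Z+r\delta$, with the same symmetries. We work near a general point of $\mathcal Z'$.

Fixing $H,d_1,\dots,d_r$ imposes at most $2rn$ conditions. It leaves a manifold $F$ of dimension at least $3mr+\sigma+r\delta-rn$. By (4), the differential of $\Omega$ on $F$ has rank at least $2mr+\sigma$. Thus the differential of some $\Omega_i$ has rank at least $2r+1$. By symmetry, this holds for every $i$.

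Let $\mathcal A=(\mathbb C[\epsilon]/(\epsilon^2))^r$, and denote reduction modulo $\epsilon$ by a bar. Identify a linear form $v$ on $\mathbb C^n$ with
$$\big(v(h_k)+\epsilon\,v(d_k)\big)_{k=1}^r\in\mathcal A .$$
These elements form an $n$-dimensional space $V$, which is constant on $F$. Reduction is injective on $V$.

Fix a band $i$, and let $v_1,\dots,v_4\in V$ be the rows of $\Omega_i$ in coherency coordinates. They are units, because the coherency coordinates of a general $w_{ik}$ are nonzero. Since $d_k\in K_k$, we have
$$\langle\Omega_i(h_k+\epsilon d_k),\Omega_i(h_k+\epsilon d_k)\rangle=0 .$$
Thus $v_1v_4=v_2v_3$ in $\mathcal A$. With $f=v_3/v_1$, Lemma 3 gives
$$\dim E_f+2j\ge2r+1. \tag{5}$$

*Step 2: the space $V_f$ is large.* Define
$$E^1=\{u\in\mathbb C^r:\epsilon u\in E_f\},\qquad N=\{u\in\mathbb C^r:\epsilon u\in V+fV\}.$$
The spaces $\bar V_f$, $\bar E_f$, $E^1$ and $N$ depend rationally on the point of $\mathcal Z'$, and permuting the sources permutes their coordinates. They are uniform by Lemma 2(a). Write $e_0=\dim\bar E_f$ and $e_1=\dim E^1$, so that $\dim E_f=e_0+e_1$.

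The space $\bar V$ is the column space of $H$. The entries of $\bar f$ are ratios of coordinates of $w_{i1},\dots,w_{ir}$. Hence $\bar V$ and $\bar f$ are jointly general.

It follows that $\bar V+\bar f\bar V=\mathbb C^r$. Indeed, this is an open condition, and it holds when $\bar f$ is the indicator of the first $n$ coordinates, because $r-n\le n$. By (1),
$$\dim N=2n-j-r<r. \tag{6}$$

The definition of $E_f$ gives $E^1\bar V_f\subset N$. If $e_1\ge1$, Lemma 2(b) and (6) yield $e_1+j-1\le2n-j-r$. Then
$$\dim E_f+2j\le r+e_1+2j\le2n+1,$$
contrary to (5). Therefore $e_1=0$, and (5) gives
$$e_0\ge2r+1-2j,\qquad 2j>r. \tag{7}$$

*Step 3: $K_k=\mathbb Ch_k\oplus P$.* Fix $k$ and a set $B$ of $j-1$ indices containing $k$. By (7) and $j\le n<r$,
$$1\le r-e_0+1\le2j-r\le j-1 .$$
So we can choose $A$ with $k\in A\subset B$ and $|A|=r-e_0+1$. By uniformity, there is $e\in E_f$ such that $\bar e$ has support $A$.

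Let $v\in V_f$ be such that $\bar v$ vanishes on $B$. Then $ev=\epsilon u$ with $u\in N$. On $B\setminus A$ both factors are multiples of $\epsilon$, so $u$ vanishes there. By (6),
$$|B\setminus A|\ge r-1-j\ge\dim N .$$
Since $N$ is uniform, $u=0$. The $k$th component of $e$ is a unit, so $v(d_k)=0$.

As $B$ varies, these forms $v$ span $\{v\in V_f:v(h_k)=0\}$. To see this, take the basis of $V_f$ dual to any $j$ coordinates that include $k$. Consequently every form in $V_f$ vanishes at $d_k-\rho_{ik}h_k$, where
$$\rho_{ik}=v_1(d_k)/v_1(h_k).$$
In particular, $v_1$ and $v_2$ vanish there. Repeating the argument with $v_2$ and $v_3$ exchanged gives the same for $v_3$. The identity $v_1v_4=v_2v_3$ in $\mathcal A$ then gives it for $v_4$. Hence
$$\Omega_i(d_k-\rho_{ik}h_k)=0 .$$

By (7), the spaces $V_f$ belonging to two bands $i,i'$ both have dimension greater than $n/2$. Their intersection is nonzero, and its reduction is uniform by Lemma 2(a). So it contains a form that is nonzero at $h_k$, which forces $\rho_{ik}=\rho_{i'k}$.

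Thus $d_k\in\mathbb Ch_k+P$. Since $d_k$ is general in $K_k$, we obtain $K_k=\mathbb Ch_k\oplus P$.

*Step 4: $P=0$.* Let $p=\dim P$ and $n'=n-p$, so that $\delta=p+1$. Return to a general point of $\mathcal Z$, and now fix $H$ and $P$. The possible subspaces $P$ lie in a Grassmannian of dimension $pn'$. By (4), the differential of $\Omega$ on the resulting manifold has rank at least
$$R=2mr+\sigma+r(n'-1)-pn'. \tag{8}$$

Apply Lemma 3 with $\mathcal A=\mathbb C^r$. Take for $V$ the $n'$-dimensional space of linear forms vanishing on $P$, evaluated at $h_1,\dots,h_r$. The spaces $V_f$ and $E_f$ are nonzero and uniform. There are two cases.

- If $V+fV=\mathbb C^r$, then $j=2n'-r$, so $\dim E_f+2j\le4n'-r$.
- Otherwise Lemma 2(b) gives $\dim E_f+j-1\le2n'-j$, so $\dim E_f+2j\le2n'+1$.

Therefore $R\le m\max(4n'-r,\,2n'+1)$. By (2) and (8),
$$R>2mr-r\ge m(2r-1)\ge m(2n'+1).$$
Hence $R\le m(4n'-r)$, which rearranges to
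$$\sigma\le\sigma_0-p(4m-r-n').$$
Since $\sigma\ge\sigma_0$ and $4m>r+n'$, we conclude that $p=0$. ∎

### 3.2 Uniqueness

We now use the contact locus method of [3, 12]. The following property covers the whole range $r>n$ of the uniqueness statement.

**Property 1 (Uniqueness).** *Let $n<r$ and $\sigma_0\ge0$, and let $x\in X^r$ be general. Then $d\Phi_x$ is injective. If $\sigma_0\ge1$, every $x'\in\overline X^{\,r}$ with $\Phi(x')=\Phi(x)$ is a permutation of $x$, where $\overline X$ is the closure of $X$.*

*Proof.* If $\sigma=0$, then $\sigma=\sigma_0=0$ and there is nothing to prove. Assume $\sigma\ge1$, and choose a stress $\Omega$ as in Proposition 1.

Let $\mathcal R_k$ be the space of matrices whose $i$th block is a multiple of $w_{ik}h_k^T$ for every $i$. In a single band, the matrices $ah^T$ with $a\in Q$ define a projective variety of codimension $3n-2\ge r$. Lemma 1 therefore shows that the sum $\mathcal R=\mathcal R_1+\dots+\mathcal R_r$ is direct.

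It also shows that each block of a matrix $wh^T\in X\cap\mathcal R$ is a multiple of some $w_{ik}h_k^T$. The index $k$ is determined by $h$, so it is the same in all bands. Thus
$$X\cap\mathcal R\subset\mathcal R_1\cup\dots\cup\mathcal R_r. \tag{9}$$

We claim that every holomorphic curve $x(\tau)$ through $x$ along which $\mathcal T$ is constant satisfies
$$\dot x_k\in\mathcal R_k\qquad\text{for all }k. \tag{10}$$
Indeed, $\Omega$ is a stress along the curve, so $\langle\Omega_ih_k(\tau),\Omega_ih_k(\tau)\rangle=0$. Differentiation gives $\dot h_k\in K_k=\mathbb Ch_k$. Since $w_{ik}(\tau)$ is a multiple of $\Omega_ih_k(\tau)\ne0$, we also get $\dot w_{ik}\in\mathbb Cw_{ik}$. This proves (10).

The map $\Phi$ has constant rank near $x$. So any vector in $\ker d\Phi_x$ is tangent to a curve in the fiber, and $\mathcal T$ is constant along that curve. By (10) and directness, the vector is zero. Hence $d\Phi_x$ is injective.

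Let $\Sigma$ be the closure of the image of $\Phi$. It has dimension $r\dim X$. The set $\overline X^{\,r}\setminus X^r$ and the set where $d\Phi$ is not injective both have smaller dimension. For general $x$, the point $M=\Phi(x)$ is thus a smooth point of $\Sigma$ outside their images.

Suppose that $\Phi(x')=M$. Then $\Phi$ is a local isomorphism onto $\Sigma$ at both $x$ and $x'$, and $\mathcal T(x')=T_M\Sigma=\mathcal T(x)$. Rescaling one summand $x'_l$ does not change $\mathcal T(x')$. Hence the tangent space of $\Sigma$ is constant along $M+\tau x'_l$ for small $\tau$.

Lift this segment to a curve through $x$. By (10), its velocity $x'_l$ lies in $\mathcal R$. By (9), it lies in some $\mathcal R_k$.

Finally, $\sum_lx'_l=\sum_kx_k$, and every $x_k$ is nonzero. Since the sum $\mathcal R$ is direct, each $\mathcal R_k$ contains exactly one $x'_l$, and that summand equals $x_k$. ∎

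### 3.3 Non-uniqueness

When the numbers of parameters and data agree, counting cannot exclude uniqueness. We construct a second factorization instead.

**Property 2 (Non-uniqueness).** *If $r(3m+\nu-1)\ge4m\nu$ and $(m,\nu,r)\ne(1,2,2)$, then uniqueness fails on a nonempty open subset of $\mathcal P_+$.*

*Proof.* It suffices to treat $n\le r$. Indeed, suppose that uniqueness fails on an open set of pairs $(W,H_1)$ with $H_1$ square and invertible. Then it fails on the open set of pairs $(W,[H_1,H_1A])$, where $A$ is any positive matrix with $n-r$ columns.

If $\sigma_0<0$, the constant rank theorem gives real fibers of positive dimension on an open set, and we are done. So let $\sigma_0=0$. Either (2) holds, or $n=r\ge3$ and $m=r-1$.

In both cases $d\Phi$ is bijective at a general point. For $n<r$, this is Property 1. For $n=r$, the equation $\dot WH+W\dot H=0$ gives $\dot W=WG$ with $G=-\dot HH^{-1}$. Tangency to $Q$ then gives
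$$\sum_{k\ne l}\langle w_{il},w_{ik}\rangle G_{kl}=0,\qquad i=1,\dots,r-1 .$$
For each $l$, rescaling the $w_{ik}$ varies these coefficients independently, so the general system is nonsingular. Thus $G$ is diagonal and every $\dot x_k$ is zero.

Fix a general $(W,H)\in\mathcal P_+$ in the open set where
$$\langle w_{ir},w_{i1}\rangle>\langle w_{ir},w_{i2}\rangle\quad\text{for all }i. \tag{11}$$
Let $x(t)$ be obtained by replacing each $w_{ir}$ by $t_iw_{ir}$. The tangent space at its last summand has a basis with $3m$ vectors independent of $t$ and $n-1$ vectors linear in $t$. In these bases, $\Delta(t)=\det d\Phi_{x(t)}$ is a nonzero homogeneous polynomial of degree $n-1$.

For $c\in\mathbb C^{r-1}$, put
$$\kappa_i(c)=\sum_{k<r}c_kw_{ik},\qquad \ell_i(c)=2\langle w_{ir},\kappa_i(c)\rangle,\qquad t_i(c)=-\frac{\langle\kappa_i(c),\kappa_i(c)\rangle}{\ell_i(c)} .$$
We claim that $\Delta(t(c))$ is not identically zero.

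Rescaling the $w_{ik}$ with $k<r$ gives the forms $\ell_i$ arbitrary nonzero coefficients. Hence, for general $W$, any $r-1$ of them are independent. Let $I$ be a set of $r-2$ bands, and let $c^0$ span the common kernel of the $\ell_i$ with $i\in I$.

For general $W$, we have $\langle\kappa_i(c^0),\kappa_i(c^0)\rangle\ne0$ for $i\in I$. This is an open condition, and it holds when the rescaling makes $c^0=(1,-1,0,\dots,0)$. As $c^1$ varies, the limits
$$\lim_{\tau\to0}\tau\,t(c^0+\tau c^1)$$
therefore fill a dense subset of the coordinate subspace $\mathbb C^I$.

Suppose that $\Delta(t(c))$ vanishes identically. Then $\Delta$ vanishes on every such $\mathbb C^I$, so each of its monomials involves at least $r-1$ variables. For $n<r$ this contradicts its degree. For $n=r$ it makes $\Delta$ a multiple of $t_1\cdots t_m$, although no $t_i(c)$ is identically zero. The claim follows.

Choose a small real $c$, with direction close to $(1,-1,0,\dots,0)$, such that $\Delta(t(c))\ne0$. Then $\langle\kappa_i,\kappa_i\rangle<0$, and $\ell_i>0$ by (11). So $t_i>0$, and $x=x(t(c))$ comes from $\mathcal P_+$. Define $x'$ from $x$ by the changes
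$$w'_{ir}=t_iw_{ir}+\kappa_i,\qquad h'_k=h_k-c_kh_r\quad(k<r).$$
Then $\Phi(x')=\Phi(x)$. We have $\langle w'_{ir},w'_{ir}\rangle=0$ and $\langle w'_{ir},w_{ir}\rangle>0$, so $w'_{ir}\in\mathbb H_P\setminus\{0\}$. Also $h'_k>0$, because $c$ is small. Thus $x'$ comes from $\mathcal P_+$. It is not a permutation of $x$, since $w_1(h'_1)^T$ is not a summand of $x$.

Because $d\Phi_x$ is bijective, every real neighborhood of $x$ maps onto a real neighborhood of $\Phi(x)$. Hence every factorization near $x'$ has a different one near $x$. ∎

*Proof of Theorem 1.* Property 2 gives necessity, and Property 1 gives sufficiency for $r>n$.

Let $r\le\min(m,n)$. The closure of $Q^m$ has codimension $m$. By Lemma 1, a general $W$ has rank $r$, and the only fully polarized vectors in its column space are multiples of its columns. The same holds for $(m,r)=(1,2)$, since
$$\langle z_1w_1+z_2w_2,\,z_1w_1+z_2w_2\rangle=2z_1z_2\langle w_1,w_2\rangle .$$
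If $H$ has rank $r$, any competing source matrix has the same column space as $W$. It therefore equals $W$ up to permutation and scaling, and it determines its activations. ∎

## 4 Algorithms

This section computes the factors when $r\le\min(m,n)$. The sources are common zeros of $m$ quadrics on the column space of the data. We multiply these quadrics by monomials and extract the zeros from the resulting null space. This is a standard procedure; see [5, 6] for degree two and [13] for higher degrees. The new part is the bound on the degree.

**Algorithm 1 (Polarization linearization).**

*Input:* $\breve M$ and $r\le\min(m,n)$. *Output:* $\breve W$ and $H$.

1. Compute an orthonormal basis $U\in\mathbb R^{4m\times r}$ of the column space of $M$, with blocks $U_i$. Let $s(u)$ be the total intensity of $Uu$ over all bands.
2. Set $D=\lceil r^2/m\rceil+1$. Compute the space $\mathcal N$ of linear functionals on forms of degree $D$ in $u$ that vanish on all multiples of the quadrics $\langle U_iu,U_iu\rangle$.
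3. Draw independent Gaussian $\psi,\psi'\in\mathcal N$. Form the matrices $A_{ab}=\psi(s^{D-2}u_au_b)$ and $A'_{ab}=\psi'(s^{D-2}u_au_b)$.
4. Let the columns of $Z$ be the eigenvectors of $A(A')^{-1}$, normalized by $s=1$.
5. Return $W=UZ$ and $H=Z^{-1}U^TM$.

**Remark 2.** With $L=\binom{r+D-1}{D}$, the algorithm needs $O(mnr+mL^3)$ arithmetic operations and one $r\times r$ eigendecomposition. If $m\ge\varepsilon r^2$, then $L\le r^{\lceil1/\varepsilon\rceil+1}$.

**Theorem 2.** *Let $r\le\min(m,n)$. For almost every $\breve W\in\mathbb H_P^{m\times r}$ and every $H\ge0$ of rank $r$, Algorithm 1 recovers the factors up to permutation and scaling, with probability one.*

*Proof.* In the coordinates given by the sources, the quadrics are
$$q_i(z)=2\sum_{k<l}\langle w_{ik},w_{il}\rangle z_kz_l .$$
Let $\mathcal I_D$ be the span of their multiples of degree $D$. It lies in the span $\mathcal J_D$ of the monomials of degree $D$ that involve at least two variables. We show that $\mathcal I_D=\mathcal J_D$ for general $W$. This is an open condition on $(Q\cup\{0\})^{m\times r}$, so one example suffices.

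Put $g=D-1\le r$. Divide the sources into $g$ groups whose sizes differ by at most one. At most $m-r$ pairs of sources lie in a common group:

- If $m\ge2r$, their number is at most $r^2/(2g)\le m/2\le m-r$.
- If $m<2r$, all groups have size one or two, and their number is $r-g\le r-r^2/m\le m-r$.

Let $y=z_1+\dots+z_r$. By assigning the vectors $(1,1,0,0)$, $(1,-1,0,0)$ and $0$ to the sources in a band, we can make $q_i$ proportional to a product of two sums of disjoint sets of variables. We use $r$ bands for the quadrics $z_k(y-z_k)$, and one band for each $z_kz_l$ with $k,l$ in a common group.

Work modulo these quadrics, and write $z_I=\prod_{k\in I}z_k$. Since $z_k^2\equiv yz_k$, a monomial of degree $D$ with support $I$ is congruent to $y^{D-|I|}z_I$. Expanding $yz_I$ gives
$$(1-|I|)\,y\,z_I\equiv\sum_{k\notin I}z_{I\cup\{k\}}, \tag{12}$$
an identity familiar from algebraic proofs for the knapsack problem [14].

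If $|I|=D$, two elements of $I$ share a group, so $z_I\equiv0$. Descending induction with (12) now gives $y^{D-|I|}z_I\equiv0$ whenever $|I|\ge2$. Thus $\mathcal I_D=\mathcal J_D$.

Take a general $W$, scaled so that each column has total intensity one. Every common zero of the $q_i$ has at most one nonzero coordinate. In particular $W$ has rank $r$, so $W=UZ$ for an invertible matrix $Z$.

The annihilator of $\mathcal J_D$ is spanned by evaluation at the coordinate vectors. Hence $\mathcal N$ is spanned by evaluation at the columns of $Z$. It follows that
$$A=Z\operatorname{diag}(\alpha)Z^T,\qquad A'=Z\operatorname{diag}(\alpha')Z^T,$$
where $\alpha,\alpha'$ are independent nondegenerate Gaussian vectors. Almost surely the ratios $\alpha_k/\alpha'_k$ are defined and distinct. Step 4 therefore recovers $Z$, and Step 5 recovers the factors. ∎

## 5 Numerical Illustration

The values in this section are computed from the theorems; we report no experiments. For $n<r<4n/3$, the smallest sufficient number of bands is
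$$\left\lfloor\frac{r(n-1)}{4n-3r}\right\rfloor+1 .$$

| Pixels $n$ | 4 | 5 | 6 | 7 | 7 | 10 |
|---|---|---|---|---|---|---|
| Sources $r$ | 5 | 6 | 8 | 8 | 9 | 13 |
| Fewest bands | 16 | 13 | never identifiable | 13 | 55 | 118 |

The Urban data used in [2] have $162$ bands. With this many bands, $40$ mixed pixels determine $49$ general fully polarized sources, and a full image determines $162$. Linearization in degree two can handle at most $18$ sources, while Theorem 2 guarantees $25$ in degree five. For comparison, the guarantee for QSPA allows up to $\min(4m,n)$ sources but requires a pure pixel for each.

Special sources can behave differently. In the ten-source test of [2], three sources share one intensity spectrum and have polarizations independent of the band. Their span contains a circle of normalized fully polarized spectra. With strictly positive activations they would not be identifiable, so that test depends on its zero activations.

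## 6 Conclusion

We determined exactly when full polarization makes almost every quaternion factorization unique without pure pixels. With at least as many pixels as sources, one band per source is necessary and sufficient, apart from two sources in one band. With fewer pixels, uniqueness holds exactly when the data outnumber the parameters, which permits any $r<4n/3$ given enough bands. We also bounded the degree at which linearization recovers the factors for $r\le\min(m,n)$.

These results concern exact data. It remains open to find an efficient algorithm for $r>n$, to quantify stability under noise, and to classify the linearly polarized case, where the parameter count suggests $3n/2$ in place of $4n/3$.
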